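\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\title{On counting columns in robust batch codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust batch code lets a decoder learn any $r$ of the $k$ message symbols from $m$ codeword symbols, even after $d$ erasures. For linear codes with $m=r$, Ramakrishnan and Wootters proved a lower bound on the block length, which shows that repetition is optimal whenever $(k-r)^2\geq 2d(r-1)$. Their proof builds a sequence of ever smaller codes, solves a recurrence for their lengths, and applies the Singleton bound to the last one.

We give a shorter proof of the same bound, for all parameters and over every finite field. We sort the rows of the generator matrix once, and count its columns by their last nonzero entry. No second code is constructed, and there is no recurrence to solve.
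\end{abstract}

\section{Introduction}
Suppose that a message $x\in\F^k$ is stored as a codeword of length $n$, and that an adversary erases $d$ of the stored symbols. A user then \emph{requests} $r$ symbols of $x$, and may \emph{query} only $r$ of the surviving symbols. A linear code which can always serve such a user is called an $(r,r,d)$-\emph{robust batch code}. Ramakrishnan and Wootters~\cite{RW18} introduced these codes to study whether requests become cheaper when they are served together. Two examples show what is at stake.
\begin{itemize}
\item Storing $d+1$ copies of each message symbol works for every $r$, and uses $n=k(d+1)$ symbols.
\item If $r=k$ and the field is large enough, a Reed--Solomon code works with only $n=k+d$ symbols.
\end{itemize}

\begin{question}\label{q:main}
For a given $r$, how many symbols can an $(r,r,d)$-robust batch code save over repetition?
\end{question}

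The main theorem of~\cite{RW18}, restated below as Theorem~\ref{thm:main}, says that the saving, if there is any, is at most $d(r-1)-\frac12(k-r)^2$. In this note we prove that theorem by a direct count.

The idea is to list first those message symbols which are stored on their own at least $d+1$ times, and to charge each codeword symbol to the last message symbol that it involves. Everything then depends on the $r$-th symbol in the list. If it is stored on its own at least $d+1$ times, every charge is at least $d+1$, and nothing is saved. If not, the first $r$ charges total at least $r+d$, and the later ones are at least $d+2,d+3,\ldots$ in turn. Adding these numbers gives the theorem.

\textbf{Outline.} Section~\ref{sec:defs} contains the definitions. Section~\ref{sec:related} compares our argument with earlier ones and credits the ideas it borrows. The theorem is stated in Section~\ref{sec:main} and proved, without appeal to earlier results, in Section~\ref{sec:proof}.

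\section{Robust batch codes}\label{sec:defs}
Let $\F$ be a finite field and let $[n]=\{1,\ldots,n\}$. We write $v|_I$ for the coordinates of $v$ indexed by $I$, and $e_1,\ldots,e_k$ for the standard basis of $\F^k$. A linear code $\cC:\F^k\to\F^n$ has the form $\cC(x)=xG$, where $G\in\F^{k\times n}$ is its \emph{generator matrix}. Rows of $G$ correspond to message symbols, and columns to codeword symbols. Equal columns in different positions are counted separately. We say that a column \emph{lives in} $I\subseteq[k]$ if its support is a nonempty subset of $I$.

\begin{definition}[\cite{RW18}]\label{def:main}
A linear code $\cC:\F^k\to\F^n$ is an $(r,m,d)$-robust batch code if, given a message $x$, a set $I\subseteq[k]$ of $r$ requests and a set $D\subseteq[n]$ of $d$ erasures, one can always find $J\subseteq[n]\setminus D$ with $|J|\leq m$ such that $x|_I$ is determined by $\cC(x)|_J$.
\end{definition}

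We assume throughout that $1\leq r\leq k$ and $0\leq d\leq n$, so that the definition is not vacuous. It then also covers fewer than $d$ erasures, since $D$ can be enlarged.

\section{Related Work}\label{sec:related}
Robust batch codes are relatives of batch codes~\cite{IKOS04} and locally recoverable codes~\cite{GHSY12}; see~\cite{RW18} for a comparison of the models. Here we discuss the work that bears on the proof.

\paragraph{The original argument}
The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{RW18}. It begins by describing the submatrices of $G$ used in a recovery (Lemma~2 there). Assuming that $n<k(d+1)$, it next finds a row of large weight by means of a tailored erasure pattern (Claim~4). Deleting this row and its support, and padding with zeros, gives a smaller robust batch code (Lemma~3). The proof then solves a recurrence for the lengths of $k-r$ successive such codes, checks that each still beats repetition, and finishes with the Singleton bound.

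We keep two ideas from that proof. One is that the queried symbols can involve only requested symbols. The other is that a symbol which is stored on its own at most $d$ times needs an extra column for each symbol that can be left out of a request. Our Lemma~\ref{lem:count} and Claim~\ref{cl:row} are counting versions of these. The simplification comes from sorting the rows in advance, so that all the counts take place in disjoint parts of one matrix. This removes the smaller codes, the padding, the recurrence and the hypothesis that had to be maintained along it. Moreover, erasures now appear only in Lemma~\ref{lem:count}, which replaces both the tailored erasure pattern and the appeal to the Singleton bound.

\paragraph{Cover-free families}
A family of sets is \emph{$s$-cover-free} if no member is contained in the union of at most $s$ others~\cite{KS64,EFF85}. By Lemma~\ref{lem:count}, the supports of the rows of $G$ form such a family with $s=k-r$. In this setting the second idea above is classical. It underlies Bassalygo's bound, reported in~\cite{DR83}, that an $s$-cover-free family with more members than points has at least $\binom{s+2}{2}$ points. Adding up the new points of successive sets, in place of an induction on the family, is a device that we take from F\"uredi's note~\cite{Fur96}.

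Bassalygo's bound was improved by Shangguan and Ge~\cite{SG16}, and recently by Huang and Liu~\cite{HL26} and by Hu and Zhang~\cite{HZ26}, who reach $(s+1)^2$. These proofs use theorems on matchings or on critical hypergraphs. The bounds do not directly answer Question~\ref{q:main}, because our families have $k$ members on $n\geq k$ points.

\section{Repetition is hard to beat}\label{sec:main}
We now state the result.

\begin{theorem}[Ramakrishnan and Wootters~\cite{RW18}]\label{thm:main}
The block length of every $(r,r,d)$-robust batch code $\cC:\F^k\to\F^n$ satisfies
\[
n\geq k(d+1)-\max\left\{0,\ d(r-1)-\frac12(k-r)^2\right\}.
\]
\end{theorem}

Equivalently, either $n\geq k(d+1)$ or
\begin{equation}\label{eq:bound}
n\geq k(d+1)-d(r-1)+\frac12(k-r)^2.
\end{equation}
These alternatives will be the two cases of the proof. When $(k-r)^2\geq 2d(r-1)$, both say that repetition is optimal. When $r=k$, the theorem gives $n\geq k+d$, which matches the Reed--Solomon code.

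\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $G$ be the generator matrix of $\cC$. We first turn Definition~\ref{def:main} into a count of columns.

\begin{lemma}\label{lem:count}
Let $i\in I\subseteq[k]$ with $|I|\geq r$. Then at least $r+d$ columns live in $I$, and at least $d+1$ of the columns living in $I$ are nonzero in row $i$.
\end{lemma}
\begin{proof}
Shrinking $I$ while keeping $i$, we may assume that $|I|=r$. Erase any $d$ or fewer columns, and let $J$ be given by Definition~\ref{def:main} for the zero message. The span of the columns in $J$ contains $e_a$ for every $a\in I$; otherwise some message $y$ with $y_a\neq0$ would have $(yG)|_J=0$ and be confused with zero. As $|J|\leq r$, these columns are a basis of $\operatorname{span}\{e_a:a\in I\}$.

So, whichever columns we erase, there remain $r$ columns living in $I$, at least one of which is nonzero in row $i$. Spending the $d$ erasures on the columns to be counted gives each of the two bounds.
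\end{proof}

Call row $i$ \emph{repeated} if at least $d+1$ columns have support exactly $\{i\}$. Renumber the message symbols so that the repeated rows come first, and let $n_i$ be the number of columns whose last nonzero entry is in row $i$. Then $n\geq n_1+\cdots+n_k$, and every repeated row has $n_i\geq d+1$.

\begin{claim}\label{cl:row}
If $i\geq r$ and row $i$ is not repeated, then
\[
n_i\geq d+1+(i-r).
\]
\end{claim}
\begin{proof}
Start with $I=[i]$, and count the columns that live in $I$ and are nonzero in row $i$. Initially there are $n_i$ of them. By Lemma~\ref{lem:count} there are at least $d+1$, so, as row $i$ is not repeated, one of them is also nonzero in another row. Removing that other row from $I$ lowers the count by at least one. We can do this $i-r$ times, until $|I|=r$, and by Lemma~\ref{lem:count} the count is then still at least $d+1$.
\end{proof}

Now look at row $r$. If it is repeated, then so are all earlier rows, and each later row is either repeated or covered by Claim~\ref{cl:row}. Hence every $n_i$ is at least $d+1$, and $n\geq k(d+1)$.

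If row $r$ is not repeated, then no later row is. Lemma~\ref{lem:count} with $I=[r]$ gives $n_1+\cdots+n_r\geq r+d$, so by Claim~\ref{cl:row},
\begin{align*}
n&\geq r+d+\sum_{i=r+1}^{k}\bigl(d+1+(i-r)\bigr)\\
&=k(d+1)-d(r-1)+\frac{(k-r)(k-r+1)}{2}.
\end{align*}
This implies~\eqref{eq:bound} and proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}
The bound of Ramakrishnan and Wootters comes down to one dimension count and one partition of the columns of the generator matrix. After Lemma~\ref{lem:count}, the proof looks only at which entries of the matrix are nonzero.

The dimension count is also the only place where $m=r$ is used. With more queries, a recovery may involve unrequested symbols and cancel them, so our argument does not address the case $m>r$ raised in~\cite{RW18}. For $m=r$, the link with cover-free families suggests another question. The leading term $s^2/2$ in Bassalygo's bound has now been doubled~\cite{HL26,HZ26}. Can the term $\frac12(k-r)^2$ in Theorem~\ref{thm:main} be doubled as well?

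\begin{thebibliography}{10}

\bibitem{DR83}
A.~G. D'yachkov and V.~V. Rykov.
A survey of superimposed code theory.
\emph{Problems of Control and Information Theory}, 12(4):229--242, 1983.

\bibitem{EFF85}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi.
Families of finite sets in which no set is covered by the union of $r$ others.
\emph{Israel Journal of Mathematics}, 51:79--89, 1985.

\bibitem{Fur96}
Z.~F\"uredi.
On $r$-cover-free families.
\emph{Journal of Combinatorial Theory, Series A}, 73(1):172--173, 1996.

\bibitem{GHSY12}
P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin.
On the locality of codeword symbols.
\emph{IEEE Transactions on Information Theory}, 58(11):6925--6934, 2012.

\bibitem{HZ26}
Y.~Hu and L.~Zhang.
A proof of the strong Erd\H{o}s--Frankl--F\"uredi cover-free conjecture.
arXiv:2610.24442, 2026.

\bibitem{HL26}
X.~Huang and H.~Liu.
The asymptotic Erd\H{o}s--Frankl--F\"uredi cover-free conjecture.
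arXiv:2610.22021, 2026.

\bibitem{IKOS04}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai.
Batch codes and their applications.
In \emph{Proceedings of the 36th ACM Symposium on Theory of Computing}, pages 262--271, 2004.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton.
Nonrandom binary superimposed codes.
\emph{IEEE Transactions on Information Theory}, 10(4):363--377, 1964.

\bibitem{RW18}
P.~Ramakrishnan and M.~Wootters.
On taking advantage of multiple requests in error correcting codes.
arXiv:1802.00875, 2018.

\bibitem{SG16}
C.~Shangguan and G.~Ge.
New bounds on the number of tests for disjunct matrices.
\emph{IEEE Transactions on Information Theory}, 62(12):7518--7521, 2016.

\end{thebibliography}

\end{document}
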